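\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Alg}{\mathcal{L}}
\DeclareMathOperator{\Exp}{\mathbf{E}}

\begin{document}

\title{Closure properties and the value of unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which closure properties of a concept class make it useless to know the
distribution of the unlabeled data. For classes closed under pointwise
operations on a finite label set, we determine exactly which identities among
the operations have this effect. If the operations generate a
Hagemann--Mitschke chain, then under every distribution, empirical risk
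minimization matches the best learner that knows the distribution, up to
factors independent of the class and the domain. Otherwise, the same identities
hold for some order-preserving operations, and a class with $n$ generators has
a gap of $\Omega(\log n)$.

In particular, for the circuits over a set of Boolean gates, the gap is
unbounded if and only if all the gates are monotone or all are essentially
unary.
\end{abstract}

\section{Introduction}
\label{section:introduction}

\citet{BI91} showed that a learner who is told the distribution of the unlabeled
data can $\epsilon$-learn any class from
$O\big((\log N_{\epsilon/2}+\log(1/\delta))/\epsilon\big)$ labeled examples,
where $N_\eta$ is the size of a smallest $\eta$-cover of the class.
\citet{GPS19} studied the factor by which a learner who is not told the
distribution can fall behind. They called this gap the \emph{value of unlabeled
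data}, and they determined it for two classes. It is $\Theta(\log n)$ for the
projections over $\{0,1\}^n$, and it is constant for the class of all functions
on a finite domain. Hence the Vapnik-Chervonenkis dimension does not explain the
gap.

These two classes are the ends of one scale. The projections are computed by
circuits with no gates, and all functions are computed by circuits with
arbitrary gates. Every set of gates in between gives a class that is closed
under applying those gates pointwise. Closure is also what drives the proof for
all functions, which alters the target without leaving the class. This suggests
a question: \emph{which closure properties force the gap to disappear?}

We answer it for operations on any finite set of labels. The dividing line is a
classical condition of universal algebra. A \emph{Hagemann--Mitschke chain}, or
just a \emph{chain}, is a sequence of ternary operations $p_1,\dots,p_r$ that
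satisfy the identities
\begin{equation}
\label{equation:chain}
x=p_1(x,y,y),\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\ \ (1\le i<r),\qquad
p_r(x,x,y)=y .
\end{equation}
In a group, $xy^{-1}z$ is a chain of length one. On Boolean labels,
$x\wedge(z\vee\neg y)$ and $z\wedge(x\vee\neg y)$ form a chain of length two, and
every downward-closed family of sets is closed under both.

Our main result concerns an arbitrary class with $k$ labels that is closed under
a chain. Under every distribution, every empirical risk minimizer (ERM)
$\epsilon$-learns the class from
$$
O_k\left(\frac{\log N_{\epsilon/\kappa}}{\epsilon}\cdot\log\frac{1}{\epsilon\delta}\right)
$$
examples, where $\kappa$ depends only on $k$. So ERM nearly attains the
Benedek-Itai bound without seeing the distribution. We deduce that the gap is
$O_k(\log^3(1/\epsilon))$, provided that the informed learner is held to an
error smaller by a factor of $4\kappa$. For constant $\epsilon$, which is the
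regime of the known separation, the gap is constant however large the class is.

No other system of identities suffices. If given operations do not generate a
chain, then all their identities also hold for some operations that preserve a
partial order. We show that every class of order-preserving functions that
contains the $n$ projections has a gap of $\Omega(\log n)$. For Boolean labels
we need not change the operations, and we classify every set of gates.

Section~\ref{section:related-work} discusses earlier work, and
Section~\ref{section:preliminaries} fixes the definitions. The lower bound is in
Section~\ref{section:orders} and the upper bound is in
Section~\ref{section:chains}. Section~\ref{section:dichotomy} combines them into
the dichotomy. The appendices prove two known algebraic facts in the form in
which we use them.

\section{Related work}
\label{section:related-work}

\citet{BLP08} conjectured that knowing the distribution saves at most a constant
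factor, and proved this for some classes over the real line. \citet{DKRZ94}
showed that small covers alone do not suffice for learning when the
distribution is unknown. \citet{DSS13} showed that the gap can be arbitrarily
large, and bounded it in terms of the size and the dimension of the class. The
closest work to ours is that of \citet{GPS19}. Our lower bound uses mixtures of
their product distributions. Our upper bound extends their result on all
functions, with weaker dependence on $\epsilon$, to every class closed under a
chain.

Two lines of work obtain guarantees for all classes by weakening the goal.
\citet{DS11} compete with the informed learner on most distributions, as
measured by a given prior. \citet{DP26a} compete only with guarantees that can
be certified from unlabeled data, and show that a nearly quadratic increase in
the sample size is unavoidable. \citet{DP26b} show that ERM achieves the
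quadratic bound. We restrict the class instead. In return, we compete with every
informed learner on every distribution, and the increase is linear.

Universal algebra has been applied to learning by \citet{DJ03} and
\citet{IMMVW10}. There, each concept is a relation closed under some
operations, whereas here the class itself is closed. \citet{tC26} classifies
fitting and learning problems for formulas according to their set of Boolean
connectives. We know of no earlier connection between identities and the value
of unlabeled data.

Chains are due to \citet{HM73}, who showed that they characterize the varieties
whose congruences are $n$-permutable for some $n$. Their relation to partial
orders is classical; see \citet{VW14}. We borrow the use of polynomials with
minimal image from the tame congruence theory of \citet{HM88}. The squaring step
in Lemma~\ref{lemma:small-cover} is the threshold argument of \citet{BT87}.

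\section{Preliminaries}
\label{section:preliminaries}

Let $\X$ be a finite domain and let $A$ be a set of $k\ge2$ labels. A
\emph{class} is a non-empty set $C\subseteq A^\X$. For a distribution $P$ over
$\X$, let $d_P(f,g)=\Pr_{x\sim P}[f(x)\ne g(x)]$. An \emph{$\eta$-cover} is a
subset of $C$ that has a member within distance $\eta$ of each concept in $C$.
Its smallest size is $N_\eta(C,P)$.

An \emph{algorithm} $\Alg$ maps labeled samples to functions in $A^\X$. It is an
\emph{ERM} if it always returns a member of $C$ that agrees with the sample. It
\emph{$\epsilon$-learns} a target if its output is within distance $\epsilon$ of
that target. Let $m(\Alg,C,P,\epsilon,\delta)$ be the least number of i.i.d.\
examples from which $\Alg$ $\epsilon$-learns each target in $C$ with probability
at least $1-\delta$. We define
$$
m^*(C,P,\eta)=\min_{\Alg}\, m(\Alg,C,P,\eta,\tfrac14),\qquad
\Gamma(C;\eta,\epsilon)=\inf_{\Alg}\,\sup_P\,
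\frac{m(\Alg,C,P,\epsilon,\frac14)}{\max\{1,m^*(C,P,\eta)\}} .
$$
In $m^*$ the algorithm may depend on $P$. The \emph{gap} $\Gamma$ compares one
algorithm at error $\epsilon$ with the informed ones at error $\eta$. Both
results of \citet{GPS19} also allow the two errors to differ.

We use the following form of the Benedek-Itai bound, proved in
\citet[Appendix B]{GPS19}. That proof only counts disagreements, so it applies
to any label set.

\begin{theorem}[Benedek-Itai]
\label{theorem:BI}
$m^*(C,P,\eta)\le\big\lceil 48\,(\ln N_{\eta/2}(C,P)+\ln4)/\eta\big\rceil$.
\end{theorem}

An \emph{algebra} $\A$ is a label set $A$ together with some operations
$A^j\to A$. Its \emph{terms} are the operations obtained from these and the
projections by composition. A class is \emph{closed} under $\A$ if applying an
operation of $\A$ pointwise to concepts of the class always gives a concept of
the class. The $n$-ary terms form a class $C_n(\A)$ over the domain $A^n$. It is
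the smallest closed class that contains the projections $c_i(x)=x[i]$.

A \emph{model} of $\A$ is a finite algebra with at least two labels that has the
same operation symbols and satisfies every identity between terms that $\A$
satisfies. We say that $\A$ \emph{has a chain} if some of its terms satisfy
\eqref{equation:chain}. In that case every model has a chain as well. An algebra
is \emph{ordered} if all its operations are monotone with respect to some
partial order other than equality. The next fact is proved in
Appendix~\ref{section:appendix-orders}.

\begin{proposition}[Chain or order]
\label{proposition:chain-or-order}
A finite algebra has a chain if and only if it has no ordered model.
\end{proposition}

\section{Orders}
\label{section:orders}

In this section, $A$ carries a partial order with two labels $a<b$. Our
distributions are supported on $\{a,b\}^n\subseteq A^n$, which we identify with
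$\{0,1\}^n$. Fix an integer $L\ge1$ and let
$$
q_\ell=1-2^{-2^{\ell-L}}\qquad\text{for }\ell=1,\dots,L .
$$
Then $2^{-L}\le q_\ell\le\frac12$ and $1-q_{\ell+1}=(1-q_\ell)^2$. To draw a
point from the distribution $P_i$, first choose a \emph{level} $\ell$ uniformly
from $\{1,\dots,L\}$. Then choose the coordinates independently, so that $x[i]$
is a fair bit and every other coordinate is $1$ with probability $q_\ell$.

The random level makes every monotone function behave like a threshold.

\begin{lemma}[Small cover]
\label{lemma:small-cover}
Every class $C$ of monotone functions from $A^n$ to $A$ satisfies
$N_{6k/L}(C,P_i)\le(L+1)^{2k}$.
\end{lemma}

\begin{proof}
Let $g:\{0,1\}^n\to\{0,1\}$ be monotone. Condition on $x[i]=\beta$, and let
$\alpha_\ell$ be the probability that $g(x)=0$ at level $\ell$. The
coordinatewise maximum of two independent points of level $\ell$ is distributed
as a point of level $\ell+1$. If $g$ vanishes at the maximum, it vanishes at
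both points. Hence $\alpha_{\ell+1}\le\alpha_\ell^2$.

The levels with $\alpha_\ell>\frac12$ are therefore the first $\tau_\beta$
levels, for some $\tau_\beta\in\{0,\dots,L\}$. Moreover,
$$
\alpha_\ell\le2^{\tau_\beta-\ell}\quad\text{for }\ell>\tau_\beta,\qquad
1-\alpha_\ell\le\ln(1/\alpha_\ell)\le2^{\ell-\tau_\beta}\ln2
\quad\text{for }\ell\le\tau_\beta .
$$
These bounds sum to less than $3$. So $g(x)$ differs from the indicator of
$\ell>\tau_{x[i]}$ with probability at most $3/L$. Two monotone Boolean
functions with the same pair $(\tau_0,\tau_1)$ are thus within distance $6/L$.

A concept $f\in C$ is determined by the $k$ monotone indicators of $f\ge v$, for
$v\in A$. Two concepts with the same $k$ pairs are within distance $6k/L$. Choose
one concept for each list of pairs that occurs.
\end{proof}

Taking $L=\lceil12k/\eta\rceil$ in Theorem~\ref{theorem:BI} gives a bound that
is independent of $n$.

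\begin{corollary}[Known distribution]
\label{corollary:known}
Let $\eta\in(0,1)$ and $L=\lceil12k/\eta\rceil$. Every class $C$ of monotone
functions from $A^n$ to $A$ satisfies
$m^*(C,P_i,\eta)=O\big(\frac k\eta\log\frac k\eta\big)$ for all $i$.
\end{corollary}

\begin{theorem}[Unknown distribution]
\label{theorem:unknown}
For every algorithm there is an index $i$ such that, whenever
$2^{L(m+1)}\le n/8$, the algorithm $\frac14$-learns $c_i$ under $P_i$ from $m$
examples with probability at most $\frac12$.
\end{theorem}

The proof shows that any one output is accurate for only a few indices, and that
a short sample cannot favor the correct index by much.

\begin{proof}
Let $Q_\ell$ be the product distribution in which every coordinate is $1$ with
probability $q_\ell$. Fix an output $h$, and let $h'$ be the indicator of $h=b$.
Put
$$
\Delta_{i,\ell}=\Exp_{Q_\ell}[h'\mid x[i]=1]-\Exp_{Q_\ell}[h'\mid x[i]=0].
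$$
Then $d_{P_i}(h,c_i)\ge\frac12\big(1-\frac1L\sum_\ell\Delta_{i,\ell}\big)$. So
$d_{P_i}(h,c_i)\le\frac14$ implies
$\frac1L\sum_\ell\Delta_{i,\ell}^2\ge\frac14$. Bessel's inequality for the
standardized coordinates gives
$\sum_iq_\ell(1-q_\ell)\Delta_{i,\ell}^2\le\frac14$, and hence
$\sum_i\Delta_{i,\ell}^2\le2^{L-1}$ for each $\ell$. Consequently,
$d_{P_i}(h,c_i)\le\frac14$ holds for at most $2^{L+1}$ indices $i$.

Let $Q$ be the distribution of a point drawn from $Q_\ell$, for a uniform
$\ell$, together with an independent uniform label from $\{a,b\}$. The
probability of any labeled example under $P_i$ and $c_i$ is at most $2^L$ times
its probability under $Q$. Let $\sigma_i(m)$ be the probability that the
algorithm succeeds for index $i$ with $m$ examples. Comparing with a sample from
$Q$, we get
$$
\sum_{i=1}^n\sigma_i(m)\le2^{Lm}\cdot2^{L+1}.
$$
Summing this geometric series over all $m$ with $2^{L(m+1)}\le n/8$ gives at most
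$n/2$. So some $i$ has $\sum_m\sigma_i(m)\le\frac12$.
\end{proof}

\section{Chains}
\label{section:chains}

In this section, $C\subseteq A^\X$ is closed under a chain $p_1,\dots,p_r$. We
discard all other operations, so terms are built from the $p_i$ alone. By
\eqref{equation:chain}, every term $p$ is \emph{idempotent}, that is,
$p(x,\dots,x)=x$. Put $\kappa=(40k)^k$.

\begin{theorem}[ERM attains the covering bound]
\label{theorem:erm}
Let $P$ be any distribution, let $c\in C$ and $\epsilon,\delta\in(0,1)$, and put
$j=\lceil10\ln(2^{k+1}/(\epsilon\delta))\rceil$. If
$$
m\ge\frac{2\kappa^2j}{\epsilon}\,\log_2N_{\epsilon/\kappa}(C,P),
$$
then with probability at least $1-\delta$, every concept in $C$ that agrees with
$c$ on $m$ random points is within distance $\epsilon$ of $c$.
\end{theorem}

The idea is to turn a failure of ERM into a large cover. This is easy if the
class is a group under pointwise addition, because a uniformly random concept is
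then unpredictable at every point that the sample does not determine. In
general, we look for a group on a part $Y$ of the domain, using a set $B$ of
labels that a typical sample does not rule out there. The difficulty is that
concepts may take labels outside $B$, and these spoil the addition. We choose the
addition so that such labels survive when concepts are added. Then either they
affect little of $Y$, and we obtain the group, or a single concept exhibits one
of them on much of $Y$, and we can enlarge $B$. The latter can happen at most
$k-2$ times.

We begin with the algebra. A \emph{subalgebra} is a set $B\subseteq A$ closed
under the $p_i$. A \emph{$B$-polynomial} is an operation on $A$ obtained from a
term by fixing some arguments to labels in $B$. It maps arguments in $B$ to a
value in $B$. The next lemma follows from a theorem of P\'alfy and is proved in
Appendix~\ref{section:appendix-groups}.

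\begin{lemma}[A group of labels]
\label{lemma:group}
For every subalgebra $B$ with $|B|\ge2$, there are an abelian group $U$ with
$|U|\ge2$, a surjection $\varphi:B\to U$ and a binary $B$-polynomial $\sigma$
such that $\varphi(\sigma(x,y))=\varphi(x)+\varphi(y)$ for all $x,y\in B$.
\end{lemma}

\begin{lemma}[Outside labels survive]
\label{lemma:survive}
Let $B$, $U$ and $\varphi$ be as in Lemma~\ref{lemma:group}. There are a unary
$B$-polynomial $h$, with image $W=h(A)$, and a binary $B$-polynomial $\oplus$
with values in $W$, such that:
\begin{enumerate}
\item[(a)] $\varphi(h(x))=\varphi(x)$ and
$\varphi(x\oplus y)=\varphi(x)+\varphi(y)$ for all $x,y\in B$;
\item[(b)] if $x,y\in W$ and exactly one of them is in $B$, then
$x\oplus y\notin B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a unary $B$-polynomial $h$ \emph{neutral} if $\varphi\circ h=\varphi$ on
$B$. The identity is neutral. Choose a neutral $h$ whose image $W$ is as small as
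possible, and let $x\oplus y=h(\sigma(x,y))$. Then (a) holds.

Fix $u\in W\cap B$, and let $\tau$ be either $x\mapsto x\oplus u$ or
$x\mapsto u\oplus x$. On $B$ we have $\varphi\circ\tau=\varphi+\varphi(u)$, so
$\tau^{|U|}\circ h$ is neutral. Its image $\tau^{|U|}(W)$ is contained in $W$,
and so equals $W$ by minimality. Hence $\tau$ permutes $W$. Since $\tau$ maps
$W\cap B$ into itself, it also maps $W\setminus B$ into itself. This is (b).
\end{proof}

Now fix $P$ and the target $c$. For a sequence $S$ of points and $x\in\X$, let
$$
C_S=\{f\in C: f=c\text{ on }S\},\qquad V(S,x)=\{f(x):f\in C_S\}.
$$
By idempotence, $C_S$ is closed and $V(S,x)$ is a subalgebra. Both can only
shrink when $S$ grows. We say that $B\subseteq A$ is \emph{$t$-stable at $x$} if
$$
\Pr_{S\sim P^t}[B\subseteq V(S,x)]\ge0.9 .
$$
This property is kept when $t$ is decreased or $B$ is replaced by a subset.

\begin{lemma}[Remaining labels are stable]
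\label{lemma:stable}
If $s\ge it$ for a positive integer $i$, then for every $x$,
$$
\Pr_{S\sim P^s}[V(S,x)\text{ is not $t$-stable at }x]\le2^ke^{-i/10}.
$$
\end{lemma}

\begin{proof}
Take $i$ disjoint blocks of $S$, each of length $t$, and let $B$ be a set that is
not $t$-stable at $x$. If $V(S,x)=B$, then $B\subseteq V(S',x)$ for each block
$S'$. This has probability at most $0.9^i\le e^{-i/10}$. There are at most $2^k$
sets $B$.
\end{proof}

The next lemma shows that groups have large covers. Let $Z\subseteq\X$ and let
$G$ be a subgroup of $U^Z$. We call $x$ \emph{free over $S$} if $x\in Z$ and some
element of $G$ vanishes on $S\cap Z$ but not at $x$.

\begin{lemma}[Covers of groups]
\label{lemma:group-cover}
Suppose that $x\sim P$ is free over an independent $S\sim P^t$ with probability
at least $\mu$. Suppose also that every $\gamma\in G$ differs from one of $N$
given functions $Z\to U$ on a set of probability at most $\eta$. Then
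$\log_2N\ge(0.4\mu-\eta)t$.
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_t$ from $P$. Call the index $i$ free if $x_i$ is free over
$x_1,\dots,x_{i-1}$, and let $R$ be the number of free indices. A point that is
free over a sequence is free over its prefixes, so $\Exp R\ge\mu t$. Let
$J(\gamma,u)$ count the free indices $i$ with $\gamma(x_i)\ne u(x_i)$.

Fix the sample and let $\gamma$ be uniform in $G$. Given the values of $\gamma$
at the earlier points of $Z$, its value at a free index is uniform on a coset of
a non-zero subgroup of $U$. It therefore differs from any prescribed value with
probability at least $\frac12$. Hence $\Exp_\gamma2^{-J(\gamma,u)}\le(3/4)^R$ for
each fixed $u$.

Let $u_\gamma$ be one of the given functions that is $\eta$-close to $\gamma$,
chosen without regard to the sample. Summing over the $N$ functions gives
$\Exp_\gamma2^{-J(\gamma,u_\gamma)}\le N(3/4)^R$. By Jensen's inequality,
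$$
\log_2N\ge R\log_2\tfrac43-\Exp_\gamma J(\gamma,u_\gamma).
$$
Now average over the sample, and use $\Exp J(\gamma,u_\gamma)\le\eta t$ and
$\log_2\frac43>0.4$.
\end{proof}

An \emph{$s$-frame} is a pair $(B,Y)$, where $B$ is a subalgebra with $|B|\ge2$
and $Y\subseteq\X$, such that
\begin{itemize}
\item $B$ is $s$-stable at every point of $Y$, and
\item for every $b\in B$, some concept $g_b\in C$ is equal to $b$ throughout $Y$.
\end{itemize}
The following lemma is the main step.

\begin{lemma}[Larger frame or large cover]
\label{lemma:step}
If $(B,Y)$ is an $s$-frame, then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a $\lfloor s/(40k)\rfloor$-frame $(B',Y')$ with $|B'|>|B|$
and $P(Y')\ge P(Y)/(7k)$.
\item[(ii)] $\log_2N_\eta(C,P)\ge\eta\lfloor s/2\rfloor$ for every
$0<\eta\le P(Y)/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $P(Y)>0$. Let $t=\lfloor s/2\rfloor$ and
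$t'=\lfloor s/(40k)\rfloor$, so that $t\ge20kt'$. Write $TS$ for the
concatenation of two sequences. For $T\in\X^t$, put
\begin{align*}
\alpha(T)&=P\{x\in Y: V(T,x)\text{ is not $t'$-stable at }x\},\\
\beta(T)&=\Exp_{S\sim P^t}P\{x\in Y: B\not\subseteq V(TS,x)\}.
\end{align*}
For $T\sim P^t$, Lemma~\ref{lemma:stable} gives
$\Exp\alpha(T)\le(2/e^2)^kP(Y)\le0.1P(Y)$. The stability of $B$ gives
$\Exp\beta(T)\le0.1P(Y)$. Fix $T$ with
\begin{equation}
\label{equation:choice}
\alpha(T)+\beta(T)\le0.2P(Y).
\end{equation}

Take $\varphi$, $h$, $\oplus$ and $W$ from Lemma~\ref{lemma:survive}. In the
expressions for $h$ and $\oplus$, replace each constant $b$ by the concept $g_b$.
This gives pointwise operations $\widehat h$ and $\mathbin{\widehat\oplus}$ on
$C$, which act as $h$ and $\oplus$ at every point of $Y$. Let $D\subseteq C$ be
the closure of $\{\widehat h(f):f\in C_T\}$ under $\mathbin{\widehat\oplus}$. On
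$Y$, all members of $D$ take values in $W$. Let
$$
Z=\{x\in Y: g(x)\in B\text{ for all }g\in D\}.
$$

\emph{Case 1: $P(Z)\le P(Y)/2$.} Let $Y_1$ be the set of $x\in Y\setminus Z$ such
that $V(T,x)$ contains $B$ and is $t'$-stable at $x$. If
$B\not\subseteq V(T,x)$, then $B\not\subseteq V(TS,x)$ for every $S$. So
\eqref{equation:choice} gives $P(Y_1)\ge0.3P(Y)$.

List $D$ as $f_1,\dots,f_M$ and put $u_0=f_1$. For $i=1,\dots,M$, toss a fair
coin and let $u_i$ be either $u_{i-1}$ or $u_{i-1}\mathbin{\widehat\oplus}f_i$.
Fix $x\in Y_1$, and let $i$ be the last index with $f_i(x)\notin B$. If
$u_{i-1}(x)\notin B$, the first choice gives $u_i(x)\notin B$. If
$u_{i-1}(x)\in B$, the second choice does, by Lemma~\ref{lemma:survive}(b). By
the same lemma, the later steps cannot bring the value back into $B$. Hence
$u_M(x)\notin B$ with probability at least $\frac12$.

It follows that some $g\in D$ takes values outside $B$ on a subset of $Y_1$ of
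probability at least $0.15P(Y)$. So $g$ is equal to a single label $z\notin B$ on
a set $Y'\subseteq Y_1$ with $P(Y')\ge P(Y)/(7k)$. Let $B'$ be the subalgebra
generated by $B\cup\{z\}$.

For $x\in Y'$, the label $z=g(x)$ is obtained by a term from labels in $V(T,x)$
and labels in $B\subseteq V(T,x)$. Thus $B'\subseteq V(T,x)$, and $B'$ is
$t'$-stable at $x$. Each label in $B'$ is a term applied to $z$ and labels in
$B$. The same term, applied to $g$ and the concepts $g_b$, is equal to that label
throughout $Y'$. This proves (i).

\emph{Case 2: $P(Z)>P(Y)/2$.} Let $G=\{\varphi\circ g|_Z:g\in D\}$. By
Lemma~\ref{lemma:survive}(a), this non-empty subset of the finite group $U^Z$ is
closed under addition. So it is a subgroup.

Fix $b,b'\in B$ with $\varphi(b)\ne\varphi(b')$. Suppose that $x\in Z$ and
$B\subseteq V(TS,x)$. Then there are $f,f'\in C_{TS}\subseteq C_T$ with $f(x)=b$
and $f'(x)=b'$. The concepts $\widehat h(f)$ and $\widehat h(f')$ belong to $D$
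and agree on $S$. The difference of their images in $G$ vanishes on $S\cap Z$,
and at $x$ it equals $\varphi(b)-\varphi(b')\ne0$. So $x$ is free over $S$. For
random $x$ and $S$, this happens with probability at least
$P(Z)-\beta(T)\ge0.3P(Y)$.

Extend $\varphi$ to $A$ arbitrarily. Composing an $\eta$-cover of $C$ with
$\varphi$ and restricting to $Z$ gives functions as in
Lemma~\ref{lemma:group-cover}. Hence
$\log_2N_\eta(C,P)\ge(0.12P(Y)-\eta)t\ge\eta t$ for $\eta\le P(Y)/20$. This
proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:erm}]
Let $N=N_{\epsilon/\kappa}(C,P)$. If $N=1$, then all concepts are within
$2\epsilon/\kappa\le\epsilon$ of each other. So assume $N\ge2$, and suppose that
with probability more than $\delta$ over $S\sim P^m$, some $f\in C_S$ has
$d_P(f,c)>\epsilon$.

Let $s=\lfloor m/j\rfloor$. By Lemma~\ref{lemma:stable}, the set of points $x$ at
which $V(S,x)$ is not $s$-stable has expected probability at most
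$\epsilon\delta/2$. By Markov's inequality, there is an $S$ for which this set
has probability at most $\epsilon/2$ and some $f\in C_S$ has
$d_P(f,c)>\epsilon$. We can therefore find labels $a\ne b$ and a set $Y$ with
$P(Y)\ge\epsilon/(2k^2)$ such that, for all $x\in Y$, we have $c(x)=a$ and
$f(x)=b$, and $V(S,x)$ is $s$-stable at $x$.

Let $B$ be the subalgebra generated by $a$ and $b$. It is contained in $V(S,x)$
for all $x\in Y$. Binary terms applied to $c$ and $f$ realize each of its labels
throughout $Y$. So $(B,Y)$ is an $s$-frame.

Apply Lemma~\ref{lemma:step} repeatedly. Alternative (i) can occur at most $k-2$
times, so (ii) holds for some $s'$-frame $(B',Y')$ with
$$
\left\lfloor\frac{s'}2\right\rfloor\ge\left\lfloor\frac m{j\kappa}\right\rfloor,
\qquad
\frac{P(Y')}{20}\ge\frac{\epsilon}{40k^2(7k)^{k-2}}\ge\frac\epsilon\kappa .
$$
Thus $\log_2N\ge(\epsilon/\kappa)\lfloor m/(j\kappa)\rfloor$. But the assumption
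on $m$ gives $\lfloor m/(j\kappa)\rfloor>(\kappa/\epsilon)\log_2N$, a
contradiction.
\end{proof}

The Benedek-Itai bound is not always tight, so it remains to compare ERM with the
best informed learner. We do this one scale at a time.

\begin{theorem}[No gap beyond logarithms]
\label{theorem:no-gap}
There is a constant $K$, depending only on $k$, such that for every ERM $\Alg$,
every distribution $P$, every $\epsilon\in(0,\frac12]$ and every
$\delta\in(0,1)$,
$$
m(\Alg,C,P,\epsilon,\delta)\le
K\log^2\frac1\epsilon\cdot\log\frac1{\epsilon\delta}\cdot
m^*\Big(C,P,\frac\epsilon{4\kappa}\Big).
$$
\end{theorem}

\begin{proof}
Let $\eta=\epsilon/(4\kappa)$ and $M=m^*(C,P,\eta)$. Fix an informed learner that
attains $M$, and fix the target $c$. Let $C'\subseteq C$ be a closed class that
contains $c$ and has radius $\rho=\max_{f\in C'}d_P(f,c)>\epsilon$. We claim that
\begin{equation}
\label{equation:local}
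\ln N_{\rho/(2\kappa)}(C',P)\le\rho M\big(3+4\ln(k/\epsilon)\big).
\end{equation}

First, take $f\in C'$ at distance $\rho>2\eta$ from $c$. If $f$ and $c$ agree on
the sample, the informed learner fails on at least one of them. Hence
$(1-\rho)^M\le\frac12$, and so $\rho M\ge\frac12$.

Next, let $F$ be a maximal subset of $C'$ whose pairwise distances exceed
$\rho/(2\kappa)$. It is a $\rho/(2\kappa)$-cover of $C'$. For each $f\in F$, with
probability at least $\frac12$, the informed learner $\eta$-learns $f$ and $f$
differs from $c$ on at most $4\rho M$ of the $M$ sample points. So for some fixed
sample, this holds for at least half of $F$. These concepts give different label
vectors on that sample, because their distances exceed $2\eta$. For any
$\lambda\in(0,1]$, at most $\lambda^{-4\rho M}(1+k\lambda)^M$ label vectors differ
from that of $c$ in at most $4\rho M$ places. Taking $\lambda=\rho/k$ gives
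$$
\ln|F|\le\ln2+\rho M\big(1+4\ln(k/\rho)\big).
$$
Together with $\rho M\ge\frac12$, this proves \eqref{equation:local}.

Let $R=\lceil\log_2(1/\epsilon)\rceil$. Apply Theorem~\ref{theorem:erm} to $C'$,
with error $\rho/2$ and failure probability $\delta/R$. By
\eqref{equation:local}, a block of
$O_k\big(M\log\frac1\epsilon\log\frac1{\epsilon\delta}\big)$ fresh examples
eliminates every concept of $C'$ at distance more than $\rho/2$ from $c$, except
with probability $\delta/R$. The remaining concepts again form a closed class.
Starting from $C$, after $R$ blocks the radius is at most $\epsilon$ with
probability at least $1-\delta$.
\end{proof}

For arbitrary ERMs, one logarithm is necessary. Let $C$ consist of the subsets of
$\{1,\dots,n\}$ of size at most $2\epsilon n$, where $\epsilon$ is small and $n$
is large, and let $P$ be uniform. This class is downward closed. Returning the
observed positive points achieves error $\epsilon/(4\kappa)$ from $O(n)$
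examples. An ERM that includes as many unseen points as it can needs
$\Omega(n\log(1/\epsilon))$ examples to $\epsilon$-learn the empty set.

\section{The dichotomy}
\label{section:dichotomy}

\begin{theorem}[Dichotomy]
\label{theorem:dichotomy}
Let $\A$ be a finite algebra.
\begin{enumerate}
\item If $\A$ has a chain, then for every model $\A'$ of $\A$, with $k$ labels,
and every class $C$ closed under $\A'$,
$$
\Gamma\Big(C;\frac\epsilon{4\kappa},\epsilon\Big)=O_k\big(\log^3(1/\epsilon)\big)
\qquad\text{for all }\epsilon\in(0,\tfrac12].
$$
Every ERM attains this bound.
\item If $\A$ has no chain, then it has a model $\A'$ such that, for every fixed
$\eta\in(0,1)$,
$$
\Gamma\big(C_n(\A');\eta,\tfrac14\big)=\Omega(\log n).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{theorem:no-gap}. For the second part,
Proposition~\ref{proposition:chain-or-order} gives an ordered model $\A'$. The
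class $C_n(\A')$ consists of monotone functions and contains the projections.
Apply Corollary~\ref{corollary:known} and Theorem~\ref{theorem:unknown}.
\end{proof}

For two labels there is no need to pass to a model. A gate is \emph{essentially
unary} if it depends on at most one input.

\begin{corollary}[Boolean gates]
\label{corollary:boolean}
Let $F$ be any set of Boolean gates, and let $C_n(F)$ be the class of functions
on $\{0,1\}^n$ computed by circuits over $F$. If all gates in $F$ are monotone,
or all are essentially unary, then $\Gamma(C_n(F);\eta,\frac14)=\Omega(\log n)$
for every fixed $\eta\in(0,1)$. Otherwise, Theorems~\ref{theorem:erm}
and~\ref{theorem:no-gap} hold for every class closed under $F$, including
$C_n(F)$.
\end{corollary}

\begin{proof}
In the first two cases, $C_n(F)$ contains the projections, and each of its
members is monotone or is the complement of a monotone function. Allowing
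complements at most doubles the cover in Lemma~\ref{lemma:small-cover}. So
Corollary~\ref{corollary:known} and Theorem~\ref{theorem:unknown} apply.

In the remaining case, the classification of \citet{Post41} shows that circuits
over $F$ compute at least one of
$$
x+y+z\bmod2,\qquad x\wedge(y\vee\neg z),\qquad x\vee(y\wedge\neg z).
$$
(These generate the clones $L_2$, $S_{12}$ and $S_{02}$ in the notation of
\citet{BCRV03}.) The first is a chain of length one. Permuting the variables of
the second gives the chain of length two from
Section~\ref{section:introduction}. The third is dual to the second.
\end{proof}

\section{Conclusion and open problems}
\label{section:conclusion}

A system of identities on finite label sets rules out a growing gap exactly when
it yields a Hagemann--Mitschke chain. In this sense, the separation for
projections shows the only obstruction there is: the operations may preserve an
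order. Two questions remain.

First, we have not found the optimal overhead. For the worst ERM, its dependence
on $\epsilon$ lies between $\log(1/\epsilon)$ and $\log^3(1/\epsilon)$. A more
careful algorithm might remove it altogether. We also do not know whether the
dependence on $k$ is necessary.

Second, for three or more labels we classify identities rather than individual
algebras, and the two problems differ. On $\{0,u,v\}$, consider two ternary
operations that act as the minority operation on $\{u,v\}$ and map $(0,0,0)$ to
$0$. On all other inputs, one returns $u$ and the other returns $v$. Merging $u$
with $v$ gives an ordered model, so there is no chain. However, both operations
are idempotent, and the only subalgebras with at least two labels are $\{u,v\}$
and $\{0,u,v\}$. Both satisfy the conclusion of Lemma~\ref{lemma:group}, with
$\varphi(0)=\varphi(u)\ne\varphi(v)$. Section~\ref{section:chains} uses nothing
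more, so its theorems hold for this algebra. It would be interesting to
characterize all algebras for which they hold.

\appendix

\section{Ordered models}
\label{section:appendix-orders}

\begin{proof}[Proof of Proposition~\ref{proposition:chain-or-order}]
An ordered algebra has no chain, since $a<b$ would give
$$
b=p_1(b,a,a)\le p_1(b,b,a)=p_2(b,a,a)\le\dots\le p_r(b,b,a)=a .
$$
So an algebra with a chain has no ordered model.

Conversely, suppose that $\A$ has no chain. Its binary terms, regarded as
functions of $x$ and $y$, form a model under pointwise operations. Write
$f\to g$ if $f=p(x,y,y)$ and $g=p(x,x,y)$ for some ternary term $p$. This
relation is reflexive, as we can take $p(x,y,z)=f(x,z)$. It is preserved by the
operations, as we can apply them to the witnessing terms. Its transitive closure
$\preceq$ is therefore a preorder under which every operation is monotone.

The projection onto the middle argument shows that $y\preceq x$. A path from $x$
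to $y$ would be exactly a chain, so $x\not\preceq y$. Identify $f$ and $g$
whenever $f\preceq g\preceq f$. The quotient is an ordered model in which $y<x$.
\end{proof}

\section{Groups of labels}
\label{section:appendix-groups}

A \emph{polynomial} of an algebra is a term with some arguments fixed to
constants. We use the following result of \citet{Palfy84}; see also
\citet[Chapter 4]{HM88}.

\begin{theorem}[P\'alfy]
Suppose that a finite algebra has at least three elements, that each of its unary
polynomials is a constant or a permutation, and that some polynomial depends on
at least two arguments. Then its polynomials are those of a vector space on the
same set. In particular, they include an abelian group operation.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lemma:group}]
A \emph{congruence} is an equivalence relation preserved by all unary
polynomials. Let $\overline B$ be the quotient of $B$ by a maximal congruence
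with more than one class. The only congruences of $\overline B$ are equality and
the total relation. Every polynomial of $\overline B$ is induced by a
$B$-polynomial.

Choose a non-constant unary polynomial $f_0$ of $\overline B$ whose image $U$ is
as small as possible. Call two elements equivalent if every unary polynomial with
image in $U$ takes the same value on them. This is a congruence, and $f_0$ shows
that it is not total. So it is equality, and some unary polynomial $f$ with image
in $U$ is non-constant on $U$. Minimality, applied to $f\circ f_0$, gives
$f(U)=U$. Hence some power $e$ of $f$ has image $U$ and fixes $U$ pointwise.

Equip $U$ with the restrictions of all polynomials of $\overline B$ with image in
$U$. These operations are closed under composition, and they include the
projections and the constants. Each unary one, say $g$, is a constant or a
permutation, by minimality applied to $g\circ e$. The operations $e\circ p_i$
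form a chain on $U$.

Some member of this chain depends on at least two arguments. Otherwise, being
idempotent, they would all be projections. Then \eqref{equation:chain} would
force each in turn to be the first projection, which contradicts its last
identity.

If $|U|\ge3$, P\'alfy's theorem shows that the operations on $U$ include an
abelian group operation. Suppose that $|U|=2$. By
Appendix~\ref{section:appendix-orders}, the chain is not monotone, so
substituting constants yields negation. Take an operation that depends on at
least two arguments. If it is affine, it yields addition modulo $2$, using
constants and negation. If it is not, then with constants and negation it
generates every Boolean function, by Post's completeness criterion.

In all cases, an abelian group operation on $U$ is the restriction of a
polynomial $g$ of $\overline B$. Write $\overline x$ for the class of $x\in B$,
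and put $\varphi(x)=e(\overline x)$. Let $\sigma$ be a $B$-polynomial that
induces $g(e(\overline x),e(\overline y))$. Then $\varphi$ maps $B$ onto $U$, and
$\varphi(\sigma(x,y))=\varphi(x)+\varphi(y)$ for all $x,y\in B$.
\end{proof}

\end{document}
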